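# Discrete Schrödinger Bridges at Vanishing Temperature with Applications to Efficient Estimation from Unlabelled Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

A gas of $n$ independent particles is observed at two times, without labels. The likelihood is a permanent, and the score is an integral against the discrete Schrödinger bridge between the two snapshots. For a gas started uniformly in a region, we prove a central limit theorem for the bridge and local asymptotic normality of the likelihood in the thermodynamic limit. This holds at every density, in every dimension, and for every regular family of positive jump densities. For Brownian particles started in the unit cube, we find the asymptotic Fisher information about the temperature in the sparse, critical and dense regimes, and we show that maximum likelihood is efficient in all three. The proofs rest on subadditivity of information and on exact identities obtained by swapping endpoints.

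## 1 Introduction

Schrödinger's lazy gas [17] consists of $n$ particles in $\mathbb R^d$ that perform independent Brownian motions at temperature $\epsilon$ and cannot be told apart. An observer who photographs the gas at times $0$ and $1$ obtains two point clouds, with no record of which point went where. Schrödinger took $\epsilon$ as known and asked how the particles travelled. An experimenter faces the converse question: how well do the two photographs determine $\epsilon$? The likelihood is the normalized permanent

$$D_n(\epsilon)=\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\prod_{i=1}^n\frac{1}{(2\pi\epsilon)^{d/2}}\exp\left(-\frac{|Y_{\sigma_i}-X_i|^2}{2\epsilon}\right).\tag{1}$$

Harchaoui, Liu and Pal [8, 9] used the weights in (1) to define the discrete Schrödinger bridge. They obtained chaos decompositions and limit laws for its transport cost at fixed temperature. A key step in their work is that, for paired samples, this cost is a conditional expectation given the two clouds. After centering and scaling, it is therefore the score of (1). At fixed temperature the hidden pairing leaves little trace, since the clouds cannot be consistently distinguished from independent samples with the same marginals [2, 9, 13]. This is a basic feature of the broken sample problem [6].

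Particle-tracking experiments operate in a different regime, where jumps are short compared with the size of the cloud. The relevant parameter is $\lambda=n\epsilon^{d/2}$, the number of particles in a cube whose side is one jump length. As $\lambda\to0$, optimal matching recovers almost all pairs [14]. For $\lambda$ of order one, Chertkov et al. [5] proposed maximizing (1) and studied a belief-propagation approximation numerically. At high density, one uses correlations of Fourier modes instead of tracking [4].

Rigorous work on related problems covers many independent batches [3], long observation of finitely many targets [10], moment-type estimators at short lags [16], and the local limit of the posterior on the line [7]. To our knowledge, the asymptotic information in two snapshots and the limit law of the maximizer of (1) were unknown whenever $\epsilon\to0$ with $\lambda$ bounded away from zero. The difficulty at fixed $\lambda$ is that the posterior is a disordered dimer model, for which no general decay of correlations is available.

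In this work, we prove local asymptotic normality at every fixed density without using decay of correlations. For a Brownian gas started in the unit cube, we show that the information about $\log\epsilon$ has order

$$\min(n,\epsilon^{-d/2})+n\sqrt\epsilon,$$

we identify its leading term, and we prove that maximum likelihood attains it. In particular, the information has a plateau: for $\epsilon^{-d/2}\ll n\ll\epsilon^{-(d+1)/2}$, adding particles gives no gain to first order.

The comparison with independent blocks is related to work of Le Cam and Yang [15] on information loss. The use of an almost additive quadratic quantity is borrowed from homogenization [1], and the swap identities are in the spirit of Stein's method [18].

## 2 Background

**Unlabelled snapshots.** Let $X_1,\dots,X_n$ be i.i.d. with density $\rho_0$. Independently, let the jumps $\Delta_1,\dots,\Delta_n$ be i.i.d. with a positive density $p$. Put $Y_i=X_i+\Delta_i$ and $Z_i=(X_i,Y_i)$. The data are the two clouds $\sum_i\delta_{X_i}$ and $\sum_i\delta_{Y_i}$, which generate a $\sigma$-algebra $\mathcal G$. Listing each cloud in random order gives a vector with density

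$$\prod_i\rho_0(x_i)\cdot\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\prod_ip(y_{\sigma_i}-x_i).\tag{2}$$

In the *Brownian model*, $\rho_0$ is uniform on $[0,1]^d$ and the jumps are $\mathcal N(0,\epsilon\,\mathrm{Id})$. We write $\varphi$ for the standard Gaussian density. Constants $c,C>0$ do not depend on $n$ or $\epsilon$.

**Local asymptotic normality.** A sequence of families $(P_{n,t})$ is locally asymptotically normal (LAN), with central sequence $\Sigma_n$ and information $\Gamma$, if under $P_{n,0}$

$$\log\frac{dP_{n,t}}{dP_{n,0}}=t^\top\Sigma_n-\tfrac12t^\top\Gamma t+o_p(1),\qquad \Sigma_n\to_d\mathcal N(0,\Gamma).$$

For $\Gamma=1$, the Hájek–Le Cam theorem says that no estimator of $t$ has smaller local asymptotic minimax risk than one with $\mathcal N(0,1)$ error, for any bounded bowl-shaped loss [11, Section II.12].

We will use the fact that asymptotic equality in the Cramér–Rao bound implies LAN. We suppress $n$ and assume that derivatives pass under expectations of bounded statistics, as they do in the Brownian model.

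**Lemma 1.** *Let $P_t$, $t\in\mathbb R$, have positive densities $f_t$, smooth in $t$, with scores $s_t$. Let $Q$ be a statistic, bounded for each $n$, with $\mathbb E_0Q=0$. Suppose that, uniformly for bounded $t$,*

$$\mathbb E_ts_t^2\le1+o(1),\qquad\operatorname{Var}_tQ\le1+o(1),\qquad\mathbb E_t[s_tQ]\ge1-o(1).$$

*Then $\mathbb E_0s_0^2\to1$, $\mathbb E_0(s_0-Q)^2\to0$, and LAN holds with central sequence $s_0$ and information $1$.*

*Proof.* By Cauchy–Schwarz, all three quantities tend to $1$. Since $\partial_t\mathbb E_tQ=\mathbb E_t[s_tQ]$, we get $\mathbb E_tQ\to t$ and $\mathbb E_t(s_t-Q+t)^2\to0$, uniformly for bounded $t$. Now

$$\partial_t\big(f_te^{-tQ+t^2/2}\big)=(s_t-Q+t)f_te^{-tQ+t^2/2}.$$

Integrating in $t$ and over $\{|Q|\le M\}$ gives

$$\int_{|Q|\le M}\big|f_t-f_0e^{tQ-t^2/2}\big|\to0.$$

As $Q$ is tight under $P_0$, the expansion of the log-likelihood follows. As $Q$ is also tight under $P_t$, every weak limit of its law under $P_0$ has moment generating function $e^{t^2/2}$. □

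## 3 Discrete Schrödinger bridges

Following [8], give each permutation the probability $q^*(\sigma)\propto\prod_ip(Y_{\sigma_i}-X_i)$. The discrete Schrödinger bridge is the $q^*$-average of the couplings $\frac1n\sum_i\delta_{(X_i,Y_{\sigma_i})}$. Integrating a function $\eta$ of the jump against it gives

$$T_n(\eta)=\sum_\sigma q^*(\sigma)\frac1n\sum_i\eta(Y_{\sigma_i}-X_i).$$

**Interpretation as a score.** By Bayes' rule, $q^*$ is the conditional law of the pairing. Hence, as observed in [8],

$$S_n:=nT_n(\eta)=\mathbb E[H_n\mid\mathcal G],\qquad H_n:=\sum_i\eta(\Delta_i).\tag{3}$$

If $\eta$ is the score of a family of jump densities, then $S_n$ is the score of (2). In the Brownian model, let $T_n^\epsilon$ be the bridge's transport cost for $\frac12|x-y|^2$. The score and the Fisher information for $\log\epsilon$ are

$$S_n=n\left(\frac{T_n^\epsilon}{\epsilon}-\frac d2\right),\qquad I(n,\epsilon)=\mathbb ES_n^2\le\frac{nd}2.\tag{4}$$

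**Splitting the gas.** Fix $\eta\in\mathbf L^2(p)$ with mean zero and variance $\varsigma^2$. Let $F(m,A)=\mathbb ES_m^2$ for $m$ particles started uniformly in $A$. Then $0\le F(m,A)\le m\varsigma^2$, and $F$ is invariant under translations of $A$.

Partition $A$ into finitely many sets $A_b$. Let $N_b$ count the particles starting in $A_b$, and let $H^b,S^b$ be the statistics (3) computed from those particles alone. Let $\mathcal G^+$ be generated by the two clouds of each group, and put $S^+=\sum_bS^b$.

**Lemma 2.** *We have $S^+=\mathbb E[H_m\mid\mathcal G^+]$ and*

$$\mathbb E(S^+-S_m)^2=\sum_b\mathbb EF(N_b,A_b)-F(m,A).\tag{5}$$

*Moreover, for $m\ge n$,*

$$F(m,A)\le F(n,A)+(m-n)\varsigma^2.\tag{6}$$

*Proof.* Given the counts, the groups are independent uniform gases, so the $S^b$ are independent and centered. This proves the first claim and shows that $\mathbb E(S^+)^2=\sum_b\mathbb EF(N_b,A_b)$. The clouds of the whole gas are sums of those of the groups. Thus $\mathcal G\subset\mathcal G^+$, and (5) is Pythagoras' theorem. For (6), take the first $n$ particles as one group and the rest as another. □

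**Swapping endpoints.** For the rest of this section, consider the Brownian model with lengths measured in units of $\sqrt\epsilon$. Put

$$L=\epsilon^{-1/2},\quad K=[0,L]^d,\quad V=L^d,\quad\lambda=n/V,\quad\nu(dz)=\mathbb 1_K(x)\varphi(y-x)\,dx\,dy.$$

Each $Z_i$ has law $\nu/V$, and the labelled score is $\eta=(|\Delta|^2-d)/2$.

Norms of kernels are taken in $\mathbf L^2(\nu^{\otimes l})$. For a kernel $a$ in $l$ variables, let $a^\circ$ be $a$ centered in every variable. Let $U_l(a)$ be the sum of $a^\circ(Z_{i_1},\dots,Z_{i_l})$ over distinct indices. These Hoeffding components are orthogonal for different $l$, and

$$\mathbb EU_l(a)^2\le l!\,\lambda^l\|a\|^2.\tag{7}$$

We write $\|W\|_{\mathcal G}$ for the $\mathbf L^2$ norm of $\mathbb E[W\mid\mathcal G]$.

For $z=(x,y)$, write $\Delta=y-x$ and $\bar z=(x+y)/2$. For two pairs $z,z'$, put

$$u=\frac{\Delta'-\Delta}2,\qquad\bar\Delta=\frac{\Delta+\Delta'}2,\qquad v=\bar z'-\bar z,\qquad\gamma=\gamma(v)=\pi^{-d/2}e^{-|v|^2}.$$

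Define

$$\delta f(z,z')=f(x,y)+f(x',y')-f(x,y')-f(x',y),\qquad\mathcal Lf(z)=\int\gamma\,\delta f(z,z')\,\nu(dz').$$

Exchanging $y$ and $y'$ is the move of the sampler in [8, Algorithm 1]. Here we use it to produce statistics with zero conditional mean.

**Lemma 3.** *The operator $\mathcal L$ is self-adjoint on $\mathbf L^2(\nu)$, with $0\le\mathcal L\le4$. For $n\ge3$,*

$$\Big\|U_1(\mathcal Lf)+\frac V{2(n-1)}U_2(\gamma\,\delta f)\Big\|_{\mathcal G}=0,\tag{8}$$

$$\|U_1(\mathcal Lf)\|_{\mathcal G}\le C\|f\|,\qquad\|U_2((\mathcal L\otimes1)a)\|_{\mathcal G}\le C\sqrt\lambda\,\|a\|.\tag{9}$$

*The last bound also holds for $1\otimes\mathcal L$.*

*Proof.* The swap preserves Lebesgue measure, fixes $x,x',\bar\Delta$, and sends $(u,v)$ to $(-v,-u)$. Since

$$\gamma(v)\varphi(\Delta)\varphi(\Delta')\propto e^{-|\bar\Delta|^2-|u|^2-|v|^2},$$

it preserves the measure $\gamma\,\nu\otimes\nu$. Both marginals of this measure are at most $\nu$. Consequently,

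$$\langle g,\mathcal Lf\rangle=\tfrac14\int\gamma\,\delta f\,\delta g\,d\nu^{\otimes2},\qquad\int\gamma\,(\delta f)^2d\nu^{\otimes2}\le16\|f\|^2.\tag{10}$$

This proves the first claim. As $\gamma\le1$, it also gives $\|\gamma\,\delta f\|\le4\|f\|$.

The swap leaves the data unchanged and reverses the sign of $\delta f$. Hence $\sum_{i\ne j}(\gamma\,\delta f)(Z_i,Z_j)$ has zero conditional mean given $\mathcal G$. Its Hoeffding decomposition is $\frac{2(n-1)}VU_1(\mathcal Lf)+U_2(\gamma\,\delta f)$. This proves (8), and (7) then gives the first bound in (9).

For the second bound, we may assume that $a$ is centered in its second variable. Put $a_3(z,z',z'')=\gamma\,\delta[a(\cdot,z'')](z,z')$. Its sum over distinct triples again has zero conditional mean. Integrating $a_3$ in $z''$, or in $(z,z')$, gives zero. The sum therefore equals

$$\frac{2(n-2)}VU_2((\mathcal L\otimes1)a)+U_3(a_3).$$

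Now use (7) and $\|a_3\|\le4\|a\|$. □

For the score, $\delta\eta=|u|^2-|v|^2$. Set

$$w(z,z')=\gamma(v)(|v|^2-|u|^2),\qquad r=\eta-2\mathcal L\eta.$$

Then (8) gives the exact representation

$$S_n=\mathbb E\Big[U_1(r)+\frac V{n-1}U_2(w)\,\Big|\,\mathcal G\Big].\tag{11}$$

The integral of $w(z,z')\varphi(\Delta')$ over all $z'\in\mathbb R^{2d}$ is $\frac d2-\frac14(|\Delta|^2+d)=-\eta/2$. Thus $r$ is a boundary term:

$$r(z)=-2\int_{x'\notin K}w(z,z')\varphi(\Delta')\,dz'.\tag{12}$$

We have $x'=x+v-u$, and the set of $x\in K$ with $x'\notin K$ has volume at most $CL^{d-1}|v-u|$. Jensen's inequality and Gaussian integration give

$$\|r\|^2\le CL^{d-1},\qquad\|w\|^2\le CV.\tag{13}$$

## 4 Asymptotic properties

We begin with the thermodynamic limit for a general jump density. Fix $\lambda>0$ and a bounded set $\Omega$ of positive volume whose boundary has measure zero. The $n$ particles start uniformly in the dilate $\Omega_n$ of $\Omega$ with volume $n/\lambda$.

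**Theorem 1** (Central limit theorem at every density)**.** *Let $\eta\in\mathbf L^2(p)$ have mean zero and variance $\varsigma^2>0$. There is a number $\iota=\iota(\lambda,\eta)\in(0,\varsigma^2]$, independent of $\Omega$, such that*

$$n\operatorname{Var}T_n(\eta)\to\iota,\qquad\sqrt n\,T_n(\eta)\to_d\mathcal N(0,\iota).$$

*Moreover, the conditional law of $(H_n-S_n)/\sqrt n$ given $\mathcal G$ converges weakly, in probability, to $\mathcal N(0,\varsigma^2-\iota)$.*

*Proof. Step 1.* Take a Poisson number of particles. Put $\bar F(A)=\mathbb EF(N,A)$, where $N$ is Poisson with mean $\lambda|A|$. By (5), $\bar F$ is subadditive over disjoint sets. It is translation invariant and at most $\lambda|A|\varsigma^2$. Define

$$\iota_R=\frac{\bar F([0,R)^d)}{\lambda R^d},\qquad\iota=\inf_{R>0}\iota_R.\tag{14}$$

Let $B$ be bounded with null boundary, and tile $tB$ by cubes of side $R$. The incomplete tiles have total volume $o(t^d)$, so $\limsup_{t\to\infty}\bar F(tB)/(\lambda t^d)\le\iota|B|$. For a cube $\Omega'\supset\Omega$, we then have

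$$\bar F(t\Omega)\ge\bar F(t\Omega')-\bar F(t(\Omega'\setminus\Omega))\ge\lambda t^d\big(\iota|\Omega|-o(1)\big).$$

Therefore $\bar F(\Omega_n)/n\to\iota$.

*Step 2.* Return to a fixed number of particles. Tile $\Omega_n$ in the same way and place $m$ particles in it, where $m/n\to1$. The count in a full tile converges in law to a Poisson variable of mean $\lambda R^d$, and its mean converges. The incomplete tiles hold $o(n)$ particles on average. Since $F(k,\cdot)\le k\varsigma^2$,

$$\frac1n\sum_b\mathbb EF(N_b,A_b)\to\iota_R.\tag{15}$$

By (5), $\limsup F(m,\Omega_n)/n\le\iota$ along every such sequence.

Now let $N$ be Poisson with mean $n$. The variables $F(N,\Omega_n)/n$ are uniformly integrable, so the positive part of $F(N,\Omega_n)/n-\iota$ tends to zero in $\mathbf L^1$. The mean of this difference tends to zero by Step 1. Hence $F(N,\Omega_n)/n\to_p\iota$.

The probability that $n\le N\le n+\sqrt n$ is bounded below. There are therefore integers $m_n$ in this range with $F(m_n,\Omega_n)/n\to\iota$. Inequality (6) now yields $F(n,\Omega_n)/n\to\iota$. With (5) and (15), this gives the key estimate

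$$\frac1n\mathbb E(S^+-S_n)^2\to\iota_R-\iota.\tag{16}$$

*Step 3.* Prove the limit laws. Fix $R$. A second moment computation shows that the fraction of full tiles with exactly $k$ particles converges in probability to the corresponding Poisson weight. The incomplete tiles, together with those holding more than $k_0$ particles, contribute at most $n\,o_{k_0}(1)+o(n)$ to the variances of $S^+$ and $H_n-S^+$.

Given the counts, the remaining tiles form finitely many independent i.i.d. families. The ordinary central limit theorem applies to their variables $S^b$. Given $\mathcal G^+$, their residuals $H^b-S^b$ are independent and centered. The conditional variances obey the law of large numbers, and the conditional Lindeberg sum has mean tending to zero. Letting $k_0\to\infty$, we obtain

$$\frac{S^+}{\sqrt n}\to_d\mathcal N(0,\iota_R),\qquad\mathbb E\big[e^{it(H_n-S^+)/\sqrt n}\mid\mathcal G^+\big]\to e^{-t^2(\varsigma^2-\iota_R)/2}\quad\text{in }\mathbf L^1.$$

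Condition the second limit on $\mathcal G$. By (16), replacing $S^+$ with $S_n$ changes both characteristic functions by at most $|t|\sqrt{\iota_R-\iota}+o(1)$ in $\mathbf L^1$. By (14), this can be made arbitrarily small.

*Step 4.* Show that $\iota>0$. Choose a bounded, compactly supported $g$ with $\mathbb E[g\eta]>0$, and put $W=\sum_{i,j}g(Y_j-X_i)$. Both marginal densities are at most $\lambda/n$. Resampling one particle thus changes $W$ by a variable with bounded second moment, and the Efron–Stein inequality gives $\operatorname{Var}W\le Cn$. Since $W$ is $\mathcal G$-measurable,

$$\frac{\mathbb E[WS_n]}n=\frac{\mathbb E[WH_n]}n=\mathbb E[g\eta]+\frac{\lambda(n-1)}n\,\mathbb E\Big[\eta(\Delta_1)\int_{\Omega_n}g(Y_1-x)\,dx\Big].$$

The integral is bounded and converges in probability to the constant $\int g$, so the last term tends to zero. Cauchy–Schwarz gives $\iota\ge(\mathbb E[g\eta])^2/C$. □

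The next theorem shows that, at any fixed density, a regular parameter keeps a positive fraction of its information when the labels are lost.

**Theorem 2** (Local asymptotic normality at every density)**.** *In the setting of Theorem 1, let $(p_\theta)$ be a finite-dimensional family of positive jump densities. Suppose it is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular Fisher information. Then the laws of the two clouds under $\theta_0+t/\sqrt n$ are LAN, with central sequence $\sqrt n\,T_n(\dot\ell)$ and positive definite information $\Gamma$ given by*

$$t^\top\Gamma t=\iota(\lambda,t^\top\dot\ell).$$

*The expansion also holds along sequences $t_n\to t$.*

*Proof.* As a limit of variances, $\iota(\lambda,\cdot)$ is a quadratic form. Theorem 1 and the Cramér–Wold device give positive definiteness and the limit law.

Take $\eta=t^\top\dot\ell$. The likelihood ratio of the labelled sample is

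$$\Lambda_n=\exp\big(H_n/\sqrt n-\varsigma^2/2+o_p(1)\big)$$

by [19, Theorem 7.2]. It has mean one and converges in law to a variable of mean one, so it is uniformly integrable. The likelihood ratio of the data is $\mathbb E[\Lambda_n\mid\mathcal G]$.

The function $s\mapsto M\wedge e^s$ is bounded and Lipschitz. The conditional limit in Theorem 1 therefore gives

$$\mathbb E[M\wedge\Lambda_n\mid\mathcal G]=\psi_M(S_n/\sqrt n)+o_p(1),\qquad\psi_M(s)=\mathbb E\big[M\wedge e^{s+G-\varsigma^2/2}\big],$$

where $G\sim\mathcal N(0,\varsigma^2-\iota)$. As $M\to\infty$, $\psi_M(s)\to e^{s-\iota/2}$ locally uniformly. Uniform integrability removes the truncation. □

*Remark* 1. Apart from Step 4, these proofs use three facts. Particles carry i.i.d. marks independent of their starting points, the data are additive over particles, and translating the starting points translates the data. Thus LAN, with a possibly singular $\Gamma$, also holds for any fixed number of snapshots, with missed detections, and with blurred images. The central sequence is the normalized conditional expectation of the labelled score.

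We now return to the Brownian model and let the density vary. Two constants appear. The bulk constant is

$$b_d=\frac{d(d+2)}{16\,(4\pi)^{d/2}}\Big[2\zeta\big(1+\tfrac d2\big)-\zeta\big(2+\tfrac d2\big)\Big],$$

where $\zeta$ is the Riemann zeta function. For the edge constant, let $\nu_+=\mathbb 1_{x>0}\,\varphi(y-x)\,dx\,dy$ on $\mathbb R^2$ and set

$$\kappa=\sup_h\frac{\big(\int h\cdot\frac12[(y-x)^2-1]\,d\nu_+\big)^2}{\int h^2\,d\nu_+}.\tag{17}$$

The supremum is over nonzero $h=f(x)+g(y)$, with $f,g$ bounded and vanishing near $+\infty$. Appendix A.1 shows that $0<\kappa<\infty$.

**Theorem 3** (Information in two snapshots)**.** *In the Brownian model, let $n\to\infty$ and $\epsilon_n\to0$. Put $\lambda_n=n\epsilon_n^{d/2}$ and $I_n=I(n,\epsilon_n)$. Then*

$$I_n\sim J_n:=\begin{cases}nd/2,&\lambda_n\to0\quad\text{(sparse)},\\[2pt] n\,\iota_d(\lambda),&\lambda_n=\lambda\in(0,\infty)\quad\text{(critical)},\\[2pt] b_d\,\epsilon_n^{-d/2}+2d\kappa\,n\sqrt{\epsilon_n},&\lambda_n\to\infty\quad\text{(dense)},\end{cases}$$

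*where $\iota_d(\lambda)$ is given by (14) for $p=\varphi$ and $\eta=(|\Delta|^2-d)/2$. In each regime,*

$$\log\frac{D_n(\epsilon_ne^{t/\sqrt{I_n}})}{D_n(\epsilon_n)}=t\frac{S_n}{\sqrt{I_n}}-\frac{t^2}2+o_p(1),\qquad\frac{S_n}{\sqrt{I_n}}\to_d\mathcal N(0,1).\tag{18}$$

*Finally, $\iota_d(\lambda)\to d/2$ as $\lambda\to0$, and $\lambda\,\iota_d(\lambda)\to b_d$ as $\lambda\to\infty$.*

No condition is imposed on the speed at which $\lambda_n$ diverges.

*Proof.* After rescaling lengths, the critical case follows from Theorems 1 and 2. We treat the other two cases together.

*Step 1.* Show that $I_n\le(1+o(1))J_n$. In the sparse case this is (4). In the dense case, put $\mathcal P=1-\mathcal L/4$, so that $0\le\mathcal P\le1$. We have

$$1-\mathcal P^j=\tfrac14\mathcal L\sum_{l<j}\mathcal P^l,\qquad1-\mathcal P^j\otimes\mathcal P^j=(1-\mathcal P^j)\otimes1+\mathcal P^j\otimes(1-\mathcal P^j).$$

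These identities and (9) bound the error made by replacing $r$ with $\mathcal P^jr$, and $w$ with $(\mathcal P^j\otimes\mathcal P^j)w$, in (11). By orthogonality and (7),

$$\sqrt{I_n}\le\Big(\lambda_n\|\mathcal P^jr\|^2+\frac{2n^2}{(n-1)^2}\|(\mathcal P^j\otimes\mathcal P^j)w\|^2\Big)^{1/2}+Cj\Big(\|r\|+\frac{\|w\|}{\sqrt{\lambda_n}}\Big).$$

For fixed $j$, the last term is $o(\sqrt V)$ by (13). Appendix A.1 proves that

$$\lim_{j\to\infty}\lim_{L\to\infty}\frac{2\|(\mathcal P^j\otimes\mathcal P^j)w\|^2}V=b_d,\qquad\lim_{j\to\infty}\lim_{L\to\infty}\frac{\|\mathcal P^jr\|^2}{L^{d-1}}=2d\kappa.\tag{19}$$

Since $\lambda_nL^{d-1}=n\sqrt{\epsilon_n}$, the bound follows. It applies equally at temperature $\epsilon_ne^{\tau_n}$ for any $\tau_n\to0$.

*Step 2.* Attain the bound. For each $\varrho>0$, Appendix A.2 constructs bounded statistics $Q_n$, of degree two in the empirical measures, with the following property. For every $\tau_n\to0$, with moments and the labelled score $H_n$ taken at temperature $\epsilon_ne^{\tau_n}$,

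$$\limsup\frac{\operatorname{Var}Q_n}{J_n}\le1+\varrho,\qquad\liminf\frac{\operatorname{Cov}(Q_n,H_n)}{J_n}\ge1-\varrho.\tag{20}$$

By (3), $\operatorname{Cov}(Q_n,H_n)=\operatorname{Cov}(Q_n,S_n)$. Cauchy–Schwarz and Step 1 give $I_n\sim J_n$. Now let $\varrho\to0$ slowly with $n$, and apply Lemma 1 to $(Q_n-\mathbb EQ_n)/\sqrt{I_n}$. This proves (18).

*Step 3.* Find the limits of $\iota_d$. Let $\lambda^{(k)}$ tend to $0$ or $\infty$. For each $k$, choose $n_k$ so large that, at density $\lambda^{(k)}$, we have $L\ge k(1+\lambda^{(k)})$ and $I/(n_k\iota_d(\lambda^{(k)}))$ is within $1/k$ of $1$. Apply the sparse or dense formula along this sequence. The edge term is negligible because $\lambda^{(k)}/L\to0$. □

*Remark* 2. Outside a countable set of densities, the condition $\lambda_n=\lambda$ can be relaxed to $\lambda_n\to\lambda$. Only the lower bound in Step 2 of Theorem 1 needs a change. Apply (6) with a Poisson number of particles at density $\lambda'>\lambda$ to get

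$$\lambda\liminf F(n,\Omega_n)/n\ge\lambda'\iota(\lambda',\eta)-(\lambda'-\lambda)\varsigma^2.$$

This suffices at continuity points of $\iota(\cdot,\eta)$. Taking $\lambda_n=\lambda$ shows that $\lambda(\varsigma^2-\iota(\lambda,\eta))$ is nondecreasing, so there are at most countably many discontinuities. We do not know whether there are any.

## 5 Temperature estimation with the Schrödinger bridge statistic

Suppose the temperature is known up to a constant factor. Fix $0<a<1<a'$, and let $\hat\epsilon_n$ maximize (1) over $[a\epsilon_n,a'\epsilon_n]$. By (4), an interior maximizer solves

$$T_n^{\hat\epsilon_n}=\frac d2\,\hat\epsilon_n.$$

It is thus a temperature at which the bridge's transport cost equals the expected cost of one jump. The likelihood can be approximated in randomized polynomial time [12].

**Theorem 4** (Efficiency of maximum likelihood)**.** *For all $n\ge1$ and $0<\epsilon\le1$,*

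$$cB\le I(n,\epsilon)\le CB,\qquad B:=\min(n,\epsilon^{-d/2})+n\sqrt\epsilon,\tag{21}$$

*with constants depending only on $d$. In each regime of Theorem 3,*

$$\sqrt{I_n}\,\log\frac{\hat\epsilon_n}{\epsilon_n}=\frac{S_n}{\sqrt{I_n}}+o_p(1)\to_d\mathcal N(0,1).$$

*Hence $\hat\epsilon_n$ is asymptotically efficient in the sense of Hájek and Le Cam.*

*Proof. Step 1.* Bound the information. For $n\ge3$, formulas (7), (11) and (13) give $I\le C(V+n/L)$. Together with (4), which also covers $n\le2$, this is the upper bound in (21).

For any fixed $A$, Appendix A.3 constructs a statistic $W$ such that, at temperature $\epsilon e^\tau$ with $|\tau|\le A$,

$$\partial_\tau\mathbb E_\tau W\ge c\sqrt B,\qquad\mathbb E_\tau(W-\mathbb E_\tau W)^4\le C.\tag{22}$$

The Cramér–Rao inequality gives the lower bound.

*Step 2.* Localize the maximizer, following the approach of [11]. Use the parameter $t=\tau\sqrt{I_n}$, restricted to the search interval, with likelihood ratio $\Lambda(t)$ and score $s_t$. By (21), $\mathbb E_ts_t^2\le C$. By (22), $\mathbb E_tW-\mathbb E_0W\ge ct$ for $t\ge0$.

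For $M\ge1$, let $E=\{W-\mathbb E_0W\le cM/2\}$. Then $P_0(E^c)\le CM^{-4}$, and $P_t(E)\le Ct^{-4}$ for $t\ge M$. Since $\Lambda'=s_t\Lambda$,

$$\mathbb E_0\Big[\mathbb 1_E\sup_{t\ge M}\Lambda(t)\Big]\le P_M(E)+\int_{t\ge M}\big(\mathbb E_ts_t^2\,P_t(E)\big)^{1/2}dt\le\frac CM.$$

Negative $t$ is handled in the same way. As $\Lambda(0)=1$, the maximizer is tight.

*Step 3.* Identify its limit. On a bounded interval,

$$\mathbb E_0\int\big|\partial_t\sqrt{\Lambda(t)}\big|^2dt=\tfrac14\int\mathbb E_ts_t^2\,dt$$

is bounded. So $\sqrt\Lambda$ is equicontinuous in probability, and (18) holds uniformly on compact sets. The parabola in (18) has fixed curvature and is maximized at $S_n/\sqrt{I_n}$. With Step 2, this proves the expansion. □

*Remark* 3. For given $n$, the information over $\epsilon\le1$ is smallest in order at $\epsilon\asymp n^{-2/(d+1)}$. The optimal relative error there has order $n^{-d/(2d+2)}$. On the plateau, $b_d$ is the Whittle information [20] per unit volume of two Gaussian fields whose modes have correlation $e^{-|k|^2/2}$; see (23). So on the plateau, no tracking method improves to first order on optimally weighted Fourier correlations.

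*Remark* 4. The results concern two snapshots of the same gas, moving in free space from a uniform start. The proof at fixed density does not cover nonuniform $\rho_0$, a periodic box, or two independent samples.

## A Appendix

We use the rescaled Brownian model of Section 3.

### A.1 The limits (19)

For $D\subset\mathbb R^d$, define $\nu_D,\mathcal L_D,\mathcal P_D,r_D$ by replacing $K$ with $D$. Let

$$\mathcal Mf(z)=f(z)+\int\gamma\,[f(x,y)+f(x',y')+f(x,y')+f(x',y)]\,\nu_{\mathbb R^d}(dz').$$

Then $|\mathcal P_Df|\le\mathcal M|f|$, with $f$ extended by zero. Each of the four integral terms is a Markov operator that commutes with translations and, by swap invariance, preserves $\nu_{\mathbb R^d}$. By Jensen's inequality, $\mathcal M$ is bounded on each of the $\mathbf L^2$ spaces below.

**The bulk.** For a translation-invariant kernel $a$, set

$$\|a\|_*^2=\int a^2\varphi(\Delta)\varphi(\Delta')\,dv\,d\Delta\,d\Delta',\qquad a_k(\Delta,\Delta')=\int e^{ik\cdot v}a\,dv.$$

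View $a_k$ as an operator on $\mathbf L^2(\varphi)$. By Plancherel's theorem, $\|a\|_*^2=(2\pi)^{-d}\int\|a_k\|_{\mathrm{HS}}^2\,dk$.

The kernel $(\mathcal P_K^j\otimes\mathcal P_K^j)w$ is dominated by $(\mathcal M^j\otimes\mathcal M^j)|w|$, which has finite $*$-norm. Seen from $L\xi$, with $\xi\in(0,1)^d$, the cube converges to $\mathbb R^d$. Dominated convergence gives

$$\frac1V\|(\mathcal P_K^j\otimes\mathcal P_K^j)w\|^2\to\int\|\mathcal P_k^jw_k\mathcal P_k^j\|_{\mathrm{HS}}^2\frac{dk}{(2\pi)^d},$$

where $\mathcal P_k$ is the action of $\mathcal P_{\mathbb R^d}$ on functions $f=e^{ik\cdot\bar z}\phi(\Delta)$.

Formula (10) holds on each such fiber, with the position of one particle fixed. Hence $0\le\mathcal P_k\le1$, and $\mathcal P_k^j$ converges strongly to the projection $\Pi_k$ onto $\{\delta f=0\}$. Write $f=e^{ik\cdot x}\psi(y-x)$. If $\delta f=0$, all mixed derivatives $\partial_{x_a}\partial_{y_b}f$ vanish as distributions, that is, $(ik_a-\partial_a)\partial_b\psi=0$. For $k\ne0$, this forces $\psi$ to be a combination of $1$ and $e^{ik\cdot\Delta}$.

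The range of $\Pi_k$ therefore has the orthogonal basis $\cos(k\cdot\Delta/2)$, $\sin(k\cdot\Delta/2)$. Put

$$s=e^{-|k|^2/2},\qquad\dot s=-\tfrac12|k|^2s.$$

The squared norms of these basis vectors are $(1+s)/2$ and $(1-s)/2$.

We have $w_k=e^{-|k|^2/4}\big(\frac d2-\frac14|k|^2-|u|^2\big)$. Under $\varphi\otimes\varphi$, the variables $u$ and $\bar\Delta$ are independent with density $\gamma$. Thus

$$\mathbb E[w_k\cos(k\cdot\bar\Delta)]=\dot s/2,\qquad\mathbb E[w_k\cos(k\cdot u)]=0.$$

The mixed cosine–sine entry vanishes by parity. So $\Pi_kw_k\Pi_k$ has eigenvalues $\pm\dot s/(2(1\pm s))$. By dominated convergence, the first limit in (19) is

$$\int\mathfrak j(k)\frac{dk}{(2\pi)^d},\qquad\mathfrak j(k):=\frac{\dot s^2}2\Big[\frac1{(1+s)^2}+\frac1{(1-s)^2}\Big]=\frac{|k|^4}4\sum_{m\ge1}(2m-1)e^{-m|k|^2}.\tag{23}$$

This equals $b_d$, because

$$\int|k|^4e^{-m|k|^2}\frac{dk}{(2\pi)^d}=\frac{d(d+2)}{4m^2(4\pi m)^{d/2}}.$$

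**The edge.** Let $\mathbb H=\{x_1>0\}$. Let $\mathbf H$ be the $\mathbf L^2$ space of functions of $(x_1,\Delta)$, with measure $\mathbb 1_{x_1>0}\,dx_1\,\varphi(\Delta)\,d\Delta$. Put

$$\bar r(z)=2\cdot\mathbb 1_{x_1>0}\int_{x_1'<0}|w(z,z')|\varphi(\Delta')\,dz',\qquad G=\mathcal M^j\bar r.$$

As in (13), $\bar r$ is square integrable in $(x_1,\Delta)$, and hence so is $G$. By (12), $|\mathcal P_K^jr_K|\le\sum_FG_F$, where $G_F$ is the copy of $G$ attached to the face $F$ of the cube.

Let $K_F$ be the part of the cube nearest to $F$. For $F'\ne F$,

$$\int_{x\in K_F}G_{F'}^2\,d\nu\le L^{d-1}\int_{x_1>0}G^2\min(1,2x_1/L)\,dx_1\,\varphi(\Delta)\,d\Delta=o(L^{d-1}).$$

On $K_F$, we may therefore truncate $\mathcal P_K^jr_K$ to $[-G_F,G_F]$ with negligible error. Seen from a typical point of $F$, the cube converges to a half-space. Since $|r_K|\le C(1+|\Delta|^2)$, the function $\mathcal P_K^jr_K$ then converges pointwise to its half-space version. Dominated convergence on each of the $2d$ pieces gives

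$$L^{1-d}\|\mathcal P_K^jr_K\|^2\to2d\,\|\mathcal P_{\mathbb H}^jr_{\mathbb H}\|_{\mathbf H}^2.$$

Formula (10) holds on $\mathbf H$, with the tangential position of one particle fixed. Thus $\mathcal P_{\mathbb H}^j$ converges strongly to the projection $\Pi$ onto $\{h\in\mathbf H:\delta h=0\}$. It remains to show that $\|\Pi r_{\mathbb H}\|_{\mathbf H}^2=\kappa$.

If $\delta h=0$, then $h$ is a function of $x$ plus a function of $y$. For $a\ge2$, the distribution $\partial_{y_a}h=-\partial_{x_a}h$ depends on neither variable, so it is constant. Square integrability forces this constant to vanish. Hence $h=f(x_1)+g(y_1)$.

The functions allowed in (17) are dense among these. First, truncate $g$ and $-f$ to $[-M,M]$. The resulting function is dominated by $|h|$ and converges to $h$. Next, for bounded $f,g$, multiply both by $\chi(\cdot/R)$, where $\chi$ is Lipschitz, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. The result differs from $\chi(x_1/R)h$ by a function of squared norm $O(1/R)$.

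For $h$ as in (17), the first identity in (10) gives $\int h\,\mathcal L_{\mathbb H}\eta=0$, all integrals being absolutely convergent. Thus $\langle h,r_{\mathbb H}\rangle_{\mathbf H}=\int h\eta$, which is the integral in the numerator of (17). Therefore $\kappa=\|\Pi r_{\mathbb H}\|_{\mathbf H}^2<\infty$. Taking $h=\mathbb 1_{y<0}$ gives $\kappa\ge1/(4\sqrt{2\pi})$. □

### A.2 The statistics in (20)

Let $\varphi_\tau$ be the $\mathcal N(0,e^\tau\mathrm{Id})$ density. Define $\nu_\tau$ and the Hoeffding components with this jump density. The labelled score is $H_n=U_1(\eta_\tau)$, where $\eta_\tau=(e^{-\tau}|\Delta|^2-d)/2$. Throughout, $\tau\to0$.

**Sparse regime.** Take $Q=\sum_{i,j}g(Y_j-X_i)$, where $g$ is bounded, compactly supported and close to $\eta$ in $\mathbf L^2(\varphi)$. By the Hoeffding decomposition and (7), the terms with $i\ne j$ have total variance at most $Cn(\lambda+\lambda^2)=o(n)$. The diagonal terms are i.i.d. Hence

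$$\operatorname{Var}Q/n\to\operatorname{Var}g,\qquad\operatorname{Cov}(Q,H_n)/n\to\mathbb E[g\eta].$$

Both limits can be made arbitrarily close to $d/2$.

**Dense regime.** We take $Q=Q^{\mathrm e}+Q^{\mathrm b}$, an edge part plus a bulk part.

Choose a nearly optimal $h$ in (17), scaled so that $\int h^2d\nu_+=\int h\eta\,d\nu_+=:\kappa'\le\kappa$. Let $h_F$ be its copy attached to the face $F$, and put $Q^{\mathrm e}=\sum_i\sum_Fh_F(Z_i)$. This statistic is $\mathcal G$-measurable, because $h$ is additive. Inner products between different faces are $o(L^{d-1})$. Therefore

$$\operatorname{Var}Q^{\mathrm e}\le(2d\kappa'+o(1))\lambda L^{d-1},\qquad\operatorname{Cov}(Q^{\mathrm e},H_n)=(2d\kappa'+o(1))\lambda L^{d-1}.$$

For the bulk part, take a smooth even cutoff $0\le\chi\le1$ with compact support in $\mathbb R^d\setminus\{0\}$. Define even Schwartz functions $\alpha,\beta$ by

$$\hat\alpha\pm\hat\beta=\pm\frac{\chi\,\dot s}{2(1\pm s)^2}.$$

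Put

$$q(z,z')=\alpha(x-x')+\alpha(y-y')+\beta(x-y')+\beta(y-x'),$$

$$Q^{\mathrm b}=\frac1\lambda\iint q\,d\Xi\,d\Xi,\qquad\Xi=\sum_i\delta_{Z_i}-\lambda\nu_0.$$

This depends only on the marginals of $\Xi$, so it is $\mathcal G$-measurable. The fiber $q_k=2\hat\alpha\cos(k\cdot u)+2\hat\beta\cos(k\cdot\bar\Delta)$ has eigenvalues $(\hat\alpha\pm\hat\beta)(1\pm s)$. Consequently,

$$2\|q\|_*^2=\int\chi^2\,\mathfrak j\,\frac{dk}{(2\pi)^d}\le b_d,\qquad\mathbb E[2\beta(\Delta)\eta]=\int2\hat\beta\,\dot s\,\frac{dk}{(2\pi)^d}=\int\chi\,\mathfrak j\,\frac{dk}{(2\pi)^d}=:b'.$$

At parameter $\tau$,

$$Q^{\mathrm b}-\mathbb EQ^{\mathrm b}=\lambda^{-1}U_2(q)+\lambda^{-1}U_1\big(q^\circ(z,z)\big)+2U_1(\psi),\qquad\psi(z)=\int q(z,\cdot)\,d(\nu_\tau-\nu_0).$$

We consider the three terms in turn.

1. The first is orthogonal to all the linear terms, including $Q^{\mathrm e}$ and $H_n$. By (7), its variance is at most $V(2\|q\|_*^2+o(1))$.

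2. We have $q^\circ(z,z)=2\alpha(0)+2\beta(\Delta)+O(1/V)$ uniformly. The second term thus has variance $O(V/\lambda)=o(V)$, and its covariance with $H_n$ is $V(b'+o(1))$.

3. We have $\psi=(\beta*\omega)(x)+(\alpha*\omega)(y)$, where $\omega=\mathbb 1_K*(\varphi_\tau-\varphi)$ satisfies $\|\omega\|_\infty\le1$ and $\|\omega\|_1\le C|\tau|L^{d-1}$. The variance of the third term and its covariance with $H_n$ are therefore $O(|\tau|\lambda L^{d-1})=o(J_n)$.

Altogether,

$$\operatorname{Var}Q\le(1+o(1))J_n,\qquad\operatorname{Cov}(Q,H_n)=b'V+2d\kappa'\lambda L^{d-1}+o(J_n).$$

Since $b'$ and $\kappa'$ can be taken arbitrarily close to $b_d$ and $\kappa$, this proves (20). □

### A.3 The statistic in (22)

Here $L\ge1$ and $|\tau|\le A$, and constants may depend on $A$.

**Case $\lambda>L$.** Then $B\asymp n/L\ge1$. Let $W_0$ count the $Y_i$ outside $K$. It is binomial with success probability

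$$\pi_\tau=1-\big(\mathbb E(1-e^{\tau/2}|G|/L)_+\big)^d,\qquad G\sim\mathcal N(0,1).$$

We have $\pi_\tau\le C/L$ and $\partial_\tau\pi_\tau\ge c/L$. Thus $W=W_0/\sqrt{n/L}$ satisfies (22).

**Case $\lambda\le L$.** Then $B\asymp n/(1+\lambda)$. Let $W_0=-\sum_{i,j}\varphi(Y_j-X_i)$. We have

$$\mathbb E_\tau\varphi(\Delta_1)=\big(2\pi(1+e^\tau)\big)^{-d/2},\qquad\mathbb E_\tau\varphi(Y_2-X_1)=\int\frac{|\widehat{\mathbb 1_K}(k)|^2}{V^2}\,e^{-(1+e^\tau)|k|^2/2}\frac{dk}{(2\pi)^d}.$$

Both decrease in $\tau$, so $\partial_\tau\mathbb E_\tau W_0\ge cn$. Split $W_0-\mathbb E_\tau W_0$ into three parts.

1. The centered diagonal sum has $\mathbf L^4$ norm at most $C\sqrt n$.

2. The linear Hoeffding component of the off-diagonal sum is $\frac{n-1}VU_1(f)$, where
$$f=2-(\varphi*\varphi_\tau*\mathbb 1_K)(x)-(\varphi*\mathbb 1_K)(y).$$
Here $0\le f\le2$ and $\mathbb E_\tau f\le C/L$. If $\lambda\le1$, this component has $\mathbf L^4$ norm at most $C\sqrt n$. If $\lambda>1$, then $n/L\ge1$, and Rosenthal's inequality gives the bound $C\lambda\sqrt{n/L}\le C\sqrt{n\lambda}$.

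3. The degenerate component is $\sum_i\sum_{j<i}a^\circ(Z_i,Z_j)$, for a bounded symmetric kernel with $\sup_z\mathbb E_\tau a^\circ(z,Z_1)^2\le C/V$. The inner sums are martingale differences. By Rosenthal's inequality given $Z_i$, each has $\mathbf L^4$ norm at most $C\sqrt{1+\lambda}$. Burkholder's inequality bounds the total by $C\sqrt{n(1+\lambda)}$.

Hence $W=W_0/\sqrt{n(1+\lambda)}$ satisfies (22). □
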